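\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title[Sparse recovery with erased rows]{Sparse Recovery with Erased Rows at High Undersampling: the Exact Loss for Gaussian Matrices, and Tight Frames That Avoid It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of $s$-sparse vectors in $\R^n$ by $\ell_1$ minimization when an adversary erases a fraction $\beta$ of $m$ linear measurements. For Gaussian matrices, with $\beta$ fixed, $n/s\to\infty$ and $m$ proportional to $s\ln(n/s)$, we first find the exact lower strong restricted isometry constant and the exact recovery threshold. As $\beta\to1$, the threshold is $(\frac{12}{\pi}+o(1))(1-\beta)^{-3}s\ln(n/s)$. This is the number of rows assumed by Han and Xu for the strong restricted isometry property: it is more than that property needs, but for recovery not even its constant can be lowered. We also find the order of the Gaussian threshold for all $\beta$ and $s\le n/2$. Secondly, we show that the loss can be avoided. If $\epsilon>0$ is fixed, $n/m\to\infty$ and $\ln n=o(m)$, there is one matrix with orthogonal rows in which every set $T$ of rows recovers all $s$-sparse vectors whenever $2e\,s\ln(n/m)\le|T|-\epsilon m$. Up to the term $\epsilon m$, this is what a Gaussian matrix with $|T|$ rows achieves without erasures.
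\end{abstract}

\maketitle

\section{Introduction and Motivations}

This paper asks how many linear measurements sparse recovery needs when an adversary may erase a given fraction of them. The starting point is the work of Han and Xu \cite{HX} on the strong restricted isometry property (strong RIP). We determine how far their estimates can be improved for Gaussian matrices, and then construct matrices that do better.

A Gaussian matrix or vector has i.i.d.\ $\cN(0,1)$ entries, and $\xi$ denotes a single $\cN(0,1)$ variable. We write $[m]:=\{1,\ldots,m\}$ and $\|\cdot\|$ for the Euclidean norm and the operator norm. For $A\in\R^{m\times n}$ and $T\subseteq[m]$, the matrix $A_T$ consists of the rows indexed by $T$. For an erasure ratio $0\le\beta<1$, put
\[
p:=1-\beta,\qquad k:=\lceil pm\rceil,\qquad \ell(y):=\min_{|T|\ge k}\|y_T\|\quad(y\in\R^m).
\]
The condition $|T|\ge k$ is the same as $|T^c|\le\beta m$. The best lower constant in the strong RIP of order $s$ is
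\[
\Theta(A):=\min\{\tfrac1m\ell(Ax)^2\;:\;x\text{ is $s$-sparse},\ \|x\|=1\}.
\]
Since $T=[m]$ is allowed, the best upper constant is that of the ordinary RIP, and we do not discuss it.

We say that $A$ \emph{recovers $x$ under erasure} if, for every $T$ with $|T|\ge k$, the vector $x$ is the unique minimizer of $\|z\|_1$ subject to $A_Tz=A_Tx$. Thus the decoder is told $T$. Define
\[
\cC_s:=\{h\in\R^n\;:\;\|h_{S^c}\|_1\le\|h_S\|_1\text{ for some }S\subseteq[n]\text{ with }|S|\le s\}.
\]
By the null space property \cite[Theorem~4.5]{FR}, $A$ recovers all $s$-sparse vectors under erasure if and only if $\ell(Ah)>0$ for all nonzero $h\in\cC_s$.

Our exact results concern sequences of dimensions for which $\beta$ is fixed and
\begin{equation}\label{regime}
\frac ns\to\infty,\qquad \frac{s\ln(n/s)}{m}\to\alpha\in(0,\infty).
\end{equation}
Then $m\to\infty$, $s=o(m)$ and $\ln(n/m)\sim\ln(n/s)$. ``With high probability'' means with probability tending to one. For $\beta\ge1/2$, the statement of \cite[Corollary~1.6]{HX} gives in this regime
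\begin{equation}\label{eq:HX}
\Theta(A)\ge\Big(\sqrt{\tfrac\pi6p^3}-\sqrt{2\alpha}\Big)^2-o(1),\qquad\text{provided that}\quad\alpha<\tfrac{\pi}{12}p^3.
\end{equation}
So it asks for $m>\frac{12}\pi p^{-3}s\ln(n/s)$ rows. If the erased rows were chosen independently of $A$, then slightly more than $2e\,p^{-1}s\ln(n/s)$ rows would suffice for recovery, by a theorem of Donoho and Tanner \cite{DT}. The gap suggests two problems.

\begin{enumerate}[{\bf Problem} 1:]
\item For a Gaussian matrix, what is the value of $\Theta(A)$, and how many rows does recovery under erasure need?
\item Is there a matrix for which adversarial erasures cost no more than independent erasures cost a Gaussian matrix?
\end{enumerate}

Both problems concern the ``democracy'' of random measurements, that is, the idea that only the number of surviving measurements matters. Davenport, Laska, Boufounos and Baraniuk \cite{DLBB} proved a version of it for a small proportion of erasures. They also observed numerically that adversarial erasures cost more than random ones. The strong RIP was proved for $\beta=1/2$ by Voroninski and Xu \cite{VX} and studied for every $\beta$ in \cite{HX}; see \cite{Lu} for Bernoulli matrices. These results give sufficient numbers of rows.

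We begin with Problem 1. Let $t_\beta\in(0,\infty]$ satisfy $\PP\{\xi^2\le t_\beta\}=p$, and define
\begin{equation}\label{rate}
\theta_\beta:=\E\,\xi^2\mathbf 1_{\{\xi^2\le t_\beta\}},\qquad
I_\beta(\theta):=\sup_{\lambda,t\ge0}\Big\{-\lambda(\theta+\beta t)-\ln\E e^{-\lambda\min(\xi^2,t)}\Big\}.
\end{equation}
By Lemma~\ref{lem:rate}, $I_\beta$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\theta_\beta]$, and vanishes afterwards. So there are unique positive numbers $\theta_\beta(\alpha)$ and $\alpha_\beta$ with
\[
I_\beta(\theta_\beta(\alpha))=\alpha,\qquad I_\beta(2\alpha_\beta)=\alpha_\beta.
\]
Note that $\theta_\beta(\alpha)-2\alpha$ has the sign of $\alpha_\beta-\alpha$.

\begin{theo}\label{thm:exact}
Let $A$ be an $m\times n$ Gaussian matrix. Fix $0\le\beta<1$ and $\epsilon>0$, and assume \eqref{regime}. The following hold with high probability.
\begin{enumerate}[{\rm(i)}]
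\item $|\Theta(A)-\theta_\beta(\alpha)|\le\epsilon$.
\item For all $h\in\R^n$ and all $S\subseteq[n]$ with $|S|\le s$,
\[
\tfrac1{\sqrt m}\,\ell(Ah)\ge\Big(\sqrt{\theta_\beta(\alpha)}-\epsilon\Big)\|h_S\|-\sqrt{2\alpha/s}\,\|h_{S^c}\|_1.
\]
\item There are a set $T$ with $|T|\ge k$, a unit vector $x$ with $s$ entries equal to $s^{-1/2}$, and a vector $u$ supported outside the support of $x$, such that
\[
A_Tu=A_Tx,\qquad\|u\|_1\le\Big(\sqrt{\theta_\beta(\alpha)/(2\alpha)}+\epsilon\Big)\|x\|_1.
\]
\end{enumerate}
\end{theo}

Items (ii) and (iii) match, and they locate the threshold for uniform recovery at every erasure ratio. We state it together with the threshold for a single vector.

\begin{coro}\label{cor:threshold}
Let $A$ be an $m\times n$ Gaussian matrix, fix $0\le\beta<1$, and assume \eqref{regime}.
\begin{enumerate}[{\rm(i)}]
\item The probability that $A$ recovers all $s$-sparse vectors under erasure tends to $1$ if $\alpha<\alpha_\beta$, and to $0$ if $\alpha>\alpha_\beta$.
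\item For a given vector with exactly $s$ nonzero entries, the probability that $A$ recovers it under erasure tends to $1$ if $\alpha<\theta_\beta/2$, and to $0$ if $\alpha>\theta_\beta/2$.
\item We have $\alpha_0=\frac1{2e}$, and $\alpha_\beta<\frac p{2e}$ for $0<\beta<1$. As $\beta\to1$, both $\alpha_\beta$ and $\theta_\beta/2$ equal $\frac\pi{12}p^3(1+O(p))$. Moreover, $\theta_\beta(\alpha)\ge(1-C\sqrt{\alpha/p})\,\theta_\beta$ for $\beta\ge1/2$, where $C$ is an absolute constant.
\end{enumerate}
\end{coro}

By the last inequality, $O(p^{-1}s\ln(n/s))$ rows already give a strong RIP constant of order $p^3$. For that purpose, the condition in \eqref{eq:HX} can be relaxed by a factor of order $p^{-2}$. For recovery, however, the same condition is exactly right as $\beta\to1$, including the constant $\pi/12$. A different decoder cannot remove the factor $p^{-3}$ if it has to be stable. To state this, let $\sigma_s(z)$ be the $\ell_1$ distance from $z$ to the $s$-sparse vectors.

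\begin{coro}\label{cor:decoder}
Under the assumptions of Theorem~\ref{thm:exact}, the following holds with high probability. If maps $\Delta_T$ satisfy $\|z-\Delta_T(A_Tz)\|\le K\sigma_s(z)/\sqrt s$ for all $z\in\R^n$ and all $|T|\ge k$, then $K\ge\sqrt{2\alpha/\theta_\beta(\alpha)}-\epsilon$.
\end{coro}

Up to absolute constants, the regime \eqref{regime} is not needed. The surviving rows behave as if the sparsity had been multiplied by $p^{-2}$.

\begin{theo}\label{thm:order}
There are absolute constants $c,C>0$ with the following property. Let $A$ be an $m\times n$ Gaussian matrix, $0\le\beta<1$ and $1\le s\le n/2$. Put $s_*:=\min(n,s/p^2)$ and $k_*:=s_*\ln(en/s_*)$.
\begin{enumerate}[{\rm(i)}]
\item If $k\ge Ck_*$, then with probability at least $1-Ce^{-ck}$, $A$ recovers all $s$-sparse vectors under erasure.
\item If $k\le ck_*$ and $x$ is a given vector with exactly $s$ nonzero entries, then with probability at least $1-Ce^{-ck}$, $A$ does not recover $x$ under erasure.
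\end{enumerate}
\end{theo}

Next we consider Problem 2. By Corollary~\ref{cor:threshold}(iii), Gaussian matrices fall short for every $\beta>0$. For one value of $\beta$ there is a degenerate solution of rank $k$: multiply a $k\times n$ Gaussian matrix by a generic $m\times k$ matrix, so that all the $A_T$ have the same kernel. The following theorem gives a tight frame that works for all erasure ratios at once, with a stability constant independent of the dimensions.

\begin{theo}\label{thm:frame}
For every $0<\epsilon<1$ there is $c_\epsilon>0$ with the following property. Suppose that $n/m\to\infty$ and $\ln n=o(m)$. Then for all large $m$ there is $A\in\R^{m\times n}$ with $AA^\tp=nI_m$ such that, for all $T\subseteq[m]$ and $s\in\N$ satisfying
\begin{equation}\label{frame:cond}
2e\,s\ln(n/m)\le|T|-\epsilon m,
\end{equation}
we have $\|A_Th\|\ge c_\epsilon\sqrt m\,\|h\|$ for all $h\in\cC_s$. In particular, $\ell_1$ minimization recovers every $s$-sparse $x$ from $A_Tx$.
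\end{theo}

At erasure ratio $\beta$, and as $\epsilon\to0$, these frames recover sparsity $p/(2e\alpha_\beta)$ times that of a Gaussian matrix of the same size. This factor exceeds $1$ for all $\beta>0$ and is asymptotic to $\frac6{\pi e}p^{-2}$ as $\beta\to1$. The order $s\ln(n/s)$ for the number of surviving rows is necessary for every matrix \cite[Chapter~10]{FR}. We do not claim that $2e$ is the best constant among all matrices. Our $c_\epsilon$ is very small, so the theorem is an existence result and not a practical design.

Let us describe the closest earlier work. For $\beta=0$, the constants $2$ and $2e$ are due to Donoho and Tanner \cite{DT}, and sharp restricted isometry thresholds of fixed order were obtained in \cite{DJPY}. Our concern is $\beta>0$. Our adversary keeps the smallest measurements and cancels them using a Euclidean ball inside a Gaussian image of a convex body. Dirksen, Mendelson and Stollenwerk \cite{DMS} used this mechanism to prove a cubic lower bound for random hyperplane tessellations. The exact constant $\alpha_\beta$ needs two more ingredients: a correlation inequality (Lemma~\ref{lem:corr}), which shows that the union bound over supports is sharp, and a replacement argument (Lemma~\ref{lem:lower}), which shows that the adversary can do nothing better.

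Section~2 collects auxiliary results. Sections~3, 4 and 5 contain the proofs of Theorems~\ref{thm:exact}, \ref{thm:order} and \ref{thm:frame}, respectively. The corollaries are proved in Section~6.

\section{Auxiliary Results}

The function $\ell$ is $1$-Lipschitz and positively homogeneous. From now on $g$ is a Gaussian vector in $\R^m$, and $\gamma$ is the standard Gaussian measure. We use the following standard facts; see \cite{BGL,FR}. If $f$ is an $L$-Lipschitz function of a Gaussian vector, and $G$ is an $a\times b$ Gaussian matrix, then for $\lambda\in\R$ and $t\ge0$,
\begin{gather}
\E e^{\lambda(f-\E f)}\le e^{\lambda^2L^2/2},\qquad\PP\{\pm(f-\E f)\ge t\}\le e^{-t^2/(2L^2)},\label{conc}\\
\PP\{\|G\|>\sqrt a+\sqrt b+t\}\le e^{-t^2/2}.\label{opnorm}
\end{gather}
For $0<\eta\le1$, the unit sphere of $\R^d$ has an $\eta$-net with at most $(3/\eta)^d$ points. Finally, the Chernoff bound for the chi-squared distribution gives
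\begin{equation}\label{smallball}
\PP\{\ell(g)\le\rho\sqrt k\}\le\tbinom mk(e\rho^2)^{k/2}\le(e^{3/2}\rho/p)^k,\qquad\rho>0.
\end{equation}

The first lemma is a large deviation estimate, proved by Cram\'er's change of measure.

\begin{lem}\label{lem:rate}
Fix $0\le\beta<1$. Then $\ell(g)^2/m\to\theta_\beta$ in probability, and for every $\theta>0$,
\begin{equation}\label{ldp}
e^{-mI_\beta(\theta)-o(m)}\le\PP\{\ell(g)^2\le\theta m\}\le e^{-mI_\beta(\theta)}.
\end{equation}
The function $I_\beta$ is continuous on $(0,\infty)$, decreases strictly from $\infty$ to $0$ on $(0,\theta_\beta]$, and vanishes on $[\theta_\beta,\infty)$.
\end{lem}

\begin{proof}
If $\ell(g)^2\le\theta m$, then $\sum_i\min(g_i^2,t)\le(\theta+\beta t)m$ for every $t\ge0$. The Chernoff bound now gives the upper estimate. The probability in \eqref{ldp} is at least $\PP\{\xi^2\le\theta\}^m$, so $I_\beta$ is finite. By \eqref{rate} it is nonnegative, nonincreasing and convex, and hence continuous.

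Let $\beta>0$. For $\lambda\ge0$, let $d\nu=Z^{-1}e^{-\lambda\min(y^2,t)}d\gamma(y)$ be a probability measure on $\R$, with $t=t(\lambda)$ chosen so that $\nu\{y^2\le t\}=p$. This choice is unique and continuous in $\lambda$, because
\[
\frac{\nu\{y^2\le t\}}{\nu\{y^2>t\}}=\frac{\E\,e^{\lambda(t-\xi^2)}\mathbf 1_{\{\xi^2\le t\}}}{\PP\{\xi^2>t\}}
\]
is jointly continuous and increases strictly from $0$ to $\infty$ in $t$. For $\beta=0$, take $t=\infty$ and read $\beta t$ as $0$; allowing this value does not change the supremum in \eqref{rate}.

Put $\vartheta(\lambda):=\int_{y^2\le t}y^2d\nu$. This function is continuous, with $\vartheta(0)=\theta_\beta$ and $\vartheta(\lambda)\le1/(1+2\lambda)$. So it takes every value in $(0,\theta_\beta]$. Under $\nu^{\otimes m}$, the $k$th smallest of the $y_i^2$ tends to $t$ when $\beta>0$. By the law of large numbers,
\[
\tfrac1m\ell(y)^2\to\vartheta(\lambda),\qquad\tfrac1m\textstyle\sum_i\min(y_i^2,t)\to\vartheta(\lambda)+\beta t
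\]
in probability. The case $\lambda=0$ gives the first assertion. Together with the upper estimate and continuity, it shows that $I_\beta=0$ on $[\theta_\beta,\infty)$. If $\vartheta(\lambda)<\theta$, changing the measure back to $\gamma$ gives
\[
\liminf_{m\to\infty}\tfrac1m\ln\PP\{\ell(g)^2\le\theta m\}\ge\ln Z+\lambda(\vartheta(\lambda)+\beta t)\ge-I_\beta(\vartheta(\lambda)).
\]
Letting $\vartheta(\lambda)$ increase to $\min(\theta,\theta_\beta)$ proves the lower estimate.

For $\theta<\theta_\beta$, the expression in \eqref{rate} has positive derivative in $\lambda$ at $\lambda=0$ when $t=t_\beta$ (or when $t$ is large, if $\beta=0$). So $I_\beta(\theta)>0$, and convexity gives strict monotonicity. Finally, \eqref{smallball} and \eqref{ldp} show that $I_\beta(\theta)\to\infty$ as $\theta\to0$.
\end{proof}

Call a Borel set $E\subseteq\R^m$ \emph{solid} if $y\in E$ and $|y_i'|\le|y_i|$ for all $i$ imply $y'\in E$. The sublevel sets of $\ell$ are solid, though in general not convex. Gaussian hypercontractivity would give the next lemma with $q$ in place of $q^2$, which is too weak for us. The improvement comes from applying a Poincar\'e inequality to an odd derivative, as in \cite{CFM}. A related logarithmic Sobolev inequality for even strongly log-concave measures is proved in \cite{AR}.

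\begin{lem}\label{lem:corr}
Let $X,Y$ be jointly Gaussian standard vectors in $\R^m$ with $\E XY^\tp=qI_m$, where $0\le q\le1$. For every solid set $E$,
\[
\PP\{X\in E,\ Y\in E\}\le\gamma(E)^{2/(1+q^2)}\le\gamma(E)^{2-q}.
\]
\end{lem}

\begin{proof}
The second inequality holds because $2-(2-q)(1+q^2)=q(1-q)^2\ge0$. For the first we may assume $0<q<1$.

Let $P_tf(y):=\E f(e^{-t}y+\sqrt{1-e^{-2t}}\,g)$. Let $\mathcal D$ be the class of smooth functions that are bounded between positive constants, have bounded derivatives of all orders, and are even in each $y_i$ and nonincreasing in each $|y_i|$. This class is closed under positive powers. It is also closed under $P_t$, because on the line a convolution of symmetric unimodal functions is symmetric unimodal. Write $\Ent f:=\int f\ln f\,d\gamma-\int f\,d\gamma\,\ln\int f\,d\gamma$. We claim that
\begin{equation}\label{lsi}
\Ent f\le\frac14\int\frac{\|\nabla f\|^2}{f}\,d\gamma,\qquad f\in\mathcal D.
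\end{equation}

By subadditivity of entropy, it suffices to treat $m=1$. Put $f_t:=P_tf$, $u_t:=(\ln f_t)'$ and $F(t):=\int u_t^2f_t\,d\gamma$. The standard identities for this semigroup \cite[Chapter~5]{BGL} are
\[
\Ent f=\int_0^\infty F(t)\,dt,\qquad F'(t)=-2\int\big((u_t')^2+u_t^2\big)f_t\,d\gamma.
\]
Each nonempty set $\{f_t>a\}$ is a symmetric interval, on which the odd function $u_t$ has Gaussian mean zero. The restriction of $\gamma$ to an interval satisfies the Poincar\'e inequality with constant $1$. Hence $\int_{\{f_t>a\}}u_t^2\,d\gamma\le\int_{\{f_t>a\}}(u_t')^2d\gamma$. Integrating over $a>0$ gives $F'\le-4F$, which proves \eqref{lsi}.

We finish by Gross's argument. For $f\in\mathcal D$ and $r=r(t):=1+q^2e^{4t}$, we have $r'=4(r-1)$, so \eqref{lsi} gives
\[
\frac d{dt}\ln\|f_t\|_{L^r(\gamma)}=\frac{1}{r^2\int f_t^r\,d\gamma}\left(r'\Ent(f_t^r)-(r-1)\int\frac{\|\nabla(f_t^r)\|^2}{f_t^r}\,d\gamma\right)\le0.
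\]
When $e^{-2t}=q$ we have $r=2$, and therefore $\E f(X)f(Y)=\|f_t\|_{L^2(\gamma)}^2\le\|f\|^2_{L^{1+q^2}(\gamma)}$. Apply this to $f=P_\delta\mathbf 1_E+\delta$ and let $\delta\to0$.
\end{proof}

The next lemma is the quotient property of Gaussian matrices \cite{Gl,Wo}. We give a proof because we need the sharp constant.

\begin{lem}\label{lem:quot}
For $0<\epsilon<1$ there is $R_\epsilon$ with the following property. Let $G$ be a $d\times N$ Gaussian matrix with $R:=N/d\ge R_\epsilon$, and put $\tau:=(1-\epsilon)\sqrt{2\ln R}$. With probability at least $1-2e^{-d}$, every $y\in\R^d$ can be written as $y=Gu$ with $\|u\|_1\le\|y\|/\tau$.
\end{lem}

\begin{proof}
By duality it suffices to show $\|G^\tp v\|_\infty\ge\tau$ for all unit vectors $v$. For large $R$ we have $\PP\{|\xi|\ge\tau+1\}\ge R^{\epsilon-1}$. So for a fixed unit vector $v'$, at least $dR^\epsilon/2>9d$ entries of $G^\tp v'$ have modulus at least $\tau+1$, except with probability $e^{-dR^\epsilon/8}$. For large $R$, this holds on a whole $R^{-1/2}$-net, except with probability $e^{-d}$. Also $\|G\|\le3\sqrt N$, except with probability $e^{-d}$. If $\|v-v'\|\le R^{-1/2}$, then $\|G^\tp(v-v')\|^2\le9d$. Thus at most $9d$ entries change by more than $1$ when $v'$ is replaced by $v$.
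\end{proof}

\begin{lem}\label{lem:op}
Let $A$ be an $m\times n$ Gaussian matrix, assume \eqref{regime}, and fix $K\in\N$. With high probability,
\[
\tfrac1{\sqrt m}\|Au\|\le(2+\sqrt{2K\alpha})\Big(\|u\|+\frac{\|u\|_1}{\sqrt{Ks}}\Big)\qquad\text{for all }u\in\R^n,
\]
and the term with $\|u\|_1$ can be omitted when $u$ is $Ks$-sparse.
\end{lem}

\begin{proof}
Since $\ln\binom n{Ks}\le(K\alpha+o(1))m$, the sparse case follows from \eqref{opnorm} with $t=(\sqrt{2K\alpha}+\frac12)\sqrt m$. In general, sort the entries of $u$ by decreasing modulus and cut them into blocks of length $Ks$. The norms of the blocks after the first sum to at most $\|u\|_1/\sqrt{Ks}$.
\end{proof}

We also use Gordon's comparison theorem \cite{Go} in the following form. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays such that $\E X_{ij}X_{i'j'}\le\E Y_{ij}Y_{i'j'}$, with equality when $i=i'$. Then for all constants $a_{ij}$, the variable $\min_i\max_j(Y_{ij}+a_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}+a_{ij})$.

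\begin{lem}\label{lem:gordon}
Let $A\in\R^{m\times n}$, $g\in\R^m$ and $g'\in\R^n$ be independent and Gaussian. For every compact set $\cU\subset\R^n$ and every $y\in\R^m$,
\[
\PP\Big\{\min_{u\in\cU}\ell(y+Au)=0\Big\}\le2\,\PP\Big\{\min_{u\in\cU}\big(\ell(y+\|u\|g)-\langle g',u\rangle\big)\le0\Big\}.
\]
\end{lem}

\begin{proof}
Let $i=(u,T)$ with $|T|=k$, and let $j$ parametrize the unit vectors $v$ supported in $T$. Take $Y=\langle v,Au\rangle+\|u\|\xi$ with $\xi$ independent of $A$, $X=\|u\|\langle v,g\rangle-\langle g',u\rangle$, and $a=\langle v,y\rangle$. Then
\[
\E YY'-\E XX'=(1-\langle v,v'\rangle)(\|u\|\|u'\|-\langle u,u'\rangle)\ge0,
\]
with equality when $u=u'$. Gordon's theorem extends to these compact index sets by approximation. The lemma follows since $\xi\le0$ with probability $1/2$.
\end{proof}

\section{Gaussian Matrices with a Fixed Erasure Ratio}

In this section $A$ is an $m\times n$ Gaussian matrix, $\beta$ is fixed, and \eqref{regime} holds.

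\subsection{An upper bound for $\Theta(A)$}

We combine the second moment method with concentration, a device due to Frieze \cite{Fr}.

\begin{lem}\label{lem:upper}
Let $\theta>\theta_\beta(\alpha)$. With high probability there is a unit vector $x$, supported in the first $\lfloor n/2\rfloor$ coordinates and with $s$ entries equal to $s^{-1/2}$, such that $\ell(Ax)^2\le\theta m$.
\end{lem}

\begin{proof}
Choose $s$ disjoint groups of $d:=\lfloor n/(2s)\rfloor$ indices among the first $\lfloor n/2\rfloor$. Let $\mathcal X$ consist of the $d^s$ unit vectors having one entry $s^{-1/2}$ in each group. Fix $\theta'\in(\theta_\beta(\alpha),\theta)$ and put $E:=\{y:\ell(y)^2\le\theta'm\}$. We have $I_\beta(\theta')<\alpha$ and $s\ln d=(\alpha+o(1))m$. So Lemma~\ref{lem:rate} gives $\gamma(E)\ge d^{-s}$ for large $m$.

Let $Z$ count the $x\in\mathcal X$ with $Ax\in E$. Two independent uniform elements of $\mathcal X$ have inner product $N/s$, where $N$ is binomial with parameters $s$ and $1/d$. By Lemma~\ref{lem:corr},
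\[
\frac{\E Z^2}{(\E Z)^2}\le\E\,\gamma(E)^{-N/s}\le\E\,d^N=(2-1/d)^s\le2^s.
\]
Hence $M:=\min_{x\in\mathcal X}\ell(Ax)$ satisfies $\PP\{M\le\sqrt{\theta'm}\}=\PP\{Z>0\}\ge2^{-s}$. Since $M$ is a $1$-Lipschitz function of $A$, \eqref{conc} gives $\E M\le\sqrt{\theta'm}+\sqrt{2s\ln2}$. As $s=o(m)$, a second use of \eqref{conc} gives $M\le\sqrt{\theta m}$ with high probability.
\end{proof}

\subsection{A lower bound for sums of sparse blocks}

A single union bound over sums of several blocks would lose a constant factor. Instead we replace the images of the blocks by independent Gaussian vectors, one block at a time.

\begin{lem}\label{lem:lower}
Fix $0<\theta<\theta_\beta(\alpha)$, $0<\delta<1$ and $J\in\N$, and put $b:=\lceil\delta s\rceil$. With high probability,
\[
\tfrac1{\sqrt m}\,\ell\big(A(h_0+\cdots+h_J)\big)\ge\sqrt\theta-\sqrt{2\alpha b/s}\,\sum_{j=1}^J\|h_j\|-\delta
\]
for all disjointly supported $h_0,\ldots,h_J$ such that $h_0$ is an $s$-sparse unit vector and $h_1,\ldots,h_J$ are $b$-sparse with norms at most $1$.
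\end{lem}

\begin{proof}
Fix a small $\eta>0$. Let $\cV_r$ be a union of $\eta$-nets of the unit spheres of the $r$-dimensional coordinate subspaces, with $|\cV_r|\le(3en/(\eta r))^r$. Since $\delta s\le b\le s$,
\begin{equation}\label{nets}
\ln|\cV_s|\le(\alpha+o(1))m,\qquad\ln|\cV_b|\le(\alpha b/s+o(1))m.
\end{equation}
Fix $a_1,\ldots,a_J\in[0,1]\cap\eta\mathbb Z$, and put $\rho_j:=(\sum_{i>j}a_i^2)^{1/2}$. Let $g,\tilde g\in\R^m$ be Gaussian, independent of each other and of $A$. For $0\le j\le J$ define
\[
W_j:=\min\ \ell\Big(A\Big(v_0+\sum_{i=1}^ja_iv_i\Big)+\rho_jg\Big),
\]
where the minimum is over disjointly supported $v_0\in\cV_s$ and $v_1,\ldots,v_j\in\cV_b$. We claim that
\begin{equation}\label{step}
\E W_j\ge\E W_{j-1}-a_j\sqrt{2\ln|\cV_b|},\qquad1\le j\le J.
\end{equation}

For $w\in\R^m$ put
\[
\Phi(w):=\min\ \ell\Big(A\Big(v_0+\sum_{i=1}^{j-1}a_iv_i\Big)+\rho_jg+a_jw\Big),
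\]
with the same range of $v_0,\ldots,v_{j-1}$ as in $W_{j-1}$. Then $\Phi(\tilde g)$ has the law of $W_{j-1}$. For $v\in\cV_b$, define $\Phi_v$ in the same way, but use only vectors whose supports avoid that of $v$. Then $\Phi_v\ge\Phi$ and $W_j=\min_v\Phi_v(Av)$.

The random function $\Phi_v$ is $a_j$-Lipschitz. It is independent of the Gaussian vector $Av$, because the two involve different columns of $A$. Put $D_v:=\E_{\tilde g}\Phi_v(\tilde g)-\Phi_v(Av)$. Applying \eqref{conc} conditionally on $\Phi_v$ gives $\E e^{\lambda D_v}\le e^{\lambda^2a_j^2/2}$, and so $\E\max_vD_v\le a_j\sqrt{2\ln|\cV_b|}$. Since $W_j\ge\E_{\tilde g}\Phi(\tilde g)-\max_vD_v$, this proves \eqref{step}.

Each $Av_0+\rho_0g$ has the law of $(1+\rho_0^2)^{1/2}g$. Since $I_\beta(\theta)>\alpha$, we get
\[
\PP\{W_0^2\le\theta m\}\le|\cV_s|e^{-mI_\beta(\theta)}\to0.
\]
Thus $\E W_0\ge(\sqrt\theta-o(1))\sqrt m$. Also $\rho_J=0$, so $W_J$ is a $\sqrt{J+1}$-Lipschitz function of $A$. By \eqref{conc}, \eqref{nets} and \eqref{step}, with high probability
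\[
\tfrac1{\sqrt m}W_J\ge\sqrt\theta-\sqrt{2\alpha b/s}\,\sum_{j=1}^Ja_j-\delta/2
\]
for all of the boundedly many choices of $(a_1,\ldots,a_J)$.

Given $h_0,\ldots,h_J$, enlarge their supports to disjoint sets of sizes $s,b,\ldots,b$. Round each $\|h_j\|$, $j\ge1$, down to a multiple $a_j$ of $\eta$. On these sets there are net vectors with $\|h_0-v_0\|\le\eta$ and $\|h_j-a_jv_j\|\le2\eta$. The total error is $(J+1)s$-sparse and has norm at most $(2J+1)\eta$. If $\eta$ is small enough in terms of $J$, $\alpha$ and $\delta$, then by Lemma~\ref{lem:op} its image under $A$ has norm at most $\delta\sqrt m/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We start with (ii), and may assume $\epsilon<\sqrt{\theta_\beta(\alpha)}$. The right-hand side is largest when $S$ indexes $s$ entries of largest modulus. Take this $S$ and normalize so that $\|h_S\|=1$. Put $R:=\sqrt{\theta_\beta(\alpha)/(2\alpha)}$. We may assume $\|h_{S^c}\|_1\le R\sqrt s$, since otherwise the right-hand side is negative.

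Let $\theta,\delta,J,b$ be as in Lemma~\ref{lem:lower}, and let $K\in\N$. Let $w_1\ge w_2\ge\cdots$ be the moduli of the entries outside $S$, so that $w_1\le s^{-1/2}$. Write $h_{S^c}=h_1+\cdots+h_J+u$, where $h_1,\ldots,h_J$ are the first $J$ blocks of length $b$ in this order. Each $h_j$ has norm at most $1$, and $\sqrt b\,\|h_j\|\le b\,w_{(j-1)b+1}$. For $j\ge2$, the last quantity is at most the sum of the $b$ consecutive terms ending with $w_{(j-1)b+1}$. For $j=1$, it is at most $w_1+\delta\sqrt s$. Therefore
\[
\sqrt b\,\sum_{j=1}^J\|h_j\|\le\sum_{j=1}^J\|h_j\|_1+\delta\sqrt s.
\]
Moreover $\|u\|^2\le\|u\|_\infty\|u\|_1\le R^2/(J\delta)$. Apply Lemma~\ref{lem:lower} to $h-u$ and Lemma~\ref{lem:op} to $u$. With high probability, for all such $h$,
\[
\tfrac1{\sqrt m}\,\ell(Ah)\ge\sqrt\theta-\sqrt{2\alpha/s}\,\|h_{S^c}\|_1-(1+\sqrt{2\alpha})\delta-\frac{2R}{\sqrt K}-\frac{(2+\sqrt{2K\alpha})R}{\sqrt{J\delta}}.
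\]
Choose $\theta$ close to $\theta_\beta(\alpha)$, then $\delta$ small and $K$ large, and finally $J$ large. This proves (ii).

Item (i) follows from Lemma~\ref{lem:upper} and from (ii) applied to $s$-sparse vectors.

For (iii), take $\theta>\theta_\beta(\alpha)$ and $x$ from Lemma~\ref{lem:upper}, and let $T$ attain $\ell(Ax)$. Let $y\in\R^m$ agree with $Ax$ on $T$ and vanish elsewhere. Apply Lemma~\ref{lem:quot}, with a small parameter $\epsilon'$, to the last $\lceil n/2\rceil$ columns of $A$. Its conclusion holds for all vectors at once, so no independence is needed. We obtain $u$, supported on these columns, with $Au=y$ and
\[
\|u\|_1\le\frac{\sqrt{\theta m}}{(1-\epsilon')\sqrt{2\ln(n/(2m))}}=\frac{1+o(1)}{1-\epsilon'}\sqrt{\frac{\theta}{2\alpha}}\,\sqrt s.
\]
Since $\|x\|_1=\sqrt s$, it remains to take $\theta$ close to $\theta_\beta(\alpha)$ and $\epsilon'$ small.
\end{proof}

We record a consequence. Let $h\in\cC_s$, and let $S$ index $s$ entries of largest modulus. Then $\|h_{S^c}\|_1\le\sqrt s\,\|h_S\|$ and $\|h_{S^c}\|^2\le\|h_{S^c}\|_\infty\|h_{S^c}\|_1\le\|h_S\|^2$. In particular, $\|h\|_1\le2\sqrt s\,\|h\|$. If $\alpha<\alpha_\beta$, then item (ii) gives $c=c(\alpha,\beta)>0$ such that, with high probability,
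\begin{equation}\label{cone}
\ell(Ah)\ge c\sqrt m\,\|h\|\qquad\text{for all }h\in\cC_s.
\end{equation}

\section{Gaussian Matrices with Arbitrary Parameters}

In this section $\beta$ may depend on the dimensions, and all constants are absolute.

\subsection{A sufficient number of rows}

\begin{proof}[Proof of Theorem~\ref{thm:order}{\rm(i)}]
Put $c_0:=e^{-7/2}/2$, $\eta:=c_0p/5$ and $r:=\lceil16s/\eta^2\rceil$. If $r>n$, then $k_*$ is at least a constant multiple of $n$. For large $C$ we then have $k\ge n$, and every $A_T$ is almost surely injective. So assume $r\le n$. Then $s_*=s/p^2$ is comparable to $r$, and for large $C$,
\[
H:=r\ln(3en/r)\le k/16,\qquad4/(c_0p^{3/2})\le e^k.
\]

By Maurey's sampling argument, every $h$ with $\|h\|_1\le2\sqrt s$ is within $2\sqrt{s/r}\le\eta/2$ of an average of $r$ vectors from $\{0,\pm2\sqrt s\,e_1,\ldots,\pm2\sqrt s\,e_n\}$. There are at most $\binom{2n+r}r\le e^H$ such averages. So the unit vectors of $\cC_s$ contain an $\eta$-net with at most $e^H$ points. If a unit vector $h\in\cC_s$ is within $\eta$ of a net point $x$, then $\langle h,x\rangle\ge2/3$, and $h/\langle h,x\rangle=x+u$ with
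\[
u\in\cU_x:=\{u\;:\;u\perp x,\ \|u\|\le2\eta,\ \|u\|_1\le5\sqrt s\}.
\]
The Gaussian vector $y:=Ax$ is independent of $(Au)_{u\in\cU_x}$. By Lemma~\ref{lem:gordon},
\begin{equation}\label{local}
\PP\Big\{\min_{u\in\cU_x}\ell(A(x+u))=0\Big\}\le2\,\PP\Big\{\min_{0\le a\le1}\ell(y+ag)\le\max_{u\in\cU_x}\langle g',u\rangle\Big\}.
\end{equation}

By \eqref{smallball}, for each $a$ we have $\ell(y+ag)>2c_0p\sqrt k$, except with probability $e^{-2k}$. Also $\|g\|\le3\sqrt m\le3\sqrt{k/p}$, except with probability $e^{-k}$. A grid in $[0,1]$ with spacing $c_0p^{3/2}/3$ has at most $e^k$ points. So the minimum on the right of \eqref{local} exceeds $c_0p\sqrt k=5\eta\sqrt k$, except with probability $2e^{-k}$.

For $\tau\ge0$ we have $\langle g',u\rangle\le\tau\|u\|_1+\|u\|\,\|(|g'|-\tau)_+\|$ and $\E(|\xi|-\tau)_+^2\le e^{-\tau^2/2}$. Taking $\tau=\sqrt{2\ln(n/r)}$ gives
\[
\E\max_{u\in\cU_x}\langle g',u\rangle\le5\sqrt{2s\ln(n/r)}+2\eta\sqrt r\le4\eta\sqrt H\le\eta\sqrt k.
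\]
By \eqref{conc}, this maximum is at most $4\eta\sqrt k$, except with probability $e^{-k}$. Thus \eqref{local} is at most $6e^{-k}$. Summing over the net bounds the failure probability by $6e^{-k/2}$.
\end{proof}

\subsection{A necessary number of rows}

\begin{proof}[Proof of Theorem~\ref{thm:order}{\rm(ii)}]
For large $C$ the claim is vacuous when $k=1$. So assume $k\ge2$, which gives $k\le2pm$. Put $x_0:=\sgn(x)/\sqrt s$. We first show that $\ell(Ax_0)\le16p\sqrt k$, except with probability $e^{-k/4}$. For $p\ge1/8$, apply \eqref{conc} to the norm of the first $k$ entries of $Ax_0$. For $p<1/8$, we have $\PP\{|\xi|\le16p\}\ge4p$. So the number of entries of modulus at most $16p$ has mean at least $2k$, and the Chernoff bound applies.

Let $T$ attain $\ell(Ax_0)$, with $|T|=k$. It depends only on the columns in the support of $x$. So the other columns of $A_T$ form an independent $k\times(n-s)$ Gaussian matrix. Put $w:=n/s_*\ge1$. Since $\ln(ew)\le2\sqrt w$, the aspect ratio of this matrix is $R\ge n/(2k)\ge\sqrt w/(4c)$. For small $c$ we have $R\ge R_{1/2}$ and $2\ln R\ge\ln(ew)$. Except with probability $2e^{-k}$, Lemma~\ref{lem:quot} gives $u$, supported outside the support of $x$, with $A_Tu=A_Tx_0$ and
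\[
\|u\|_1\le32p\sqrt{k/\ln(ew)}\le32\sqrt{cs}<\sqrt s.
\]
For small $t>0$, the vector $x+t(u-x_0)$ has the same measurements on $T$ as $x$, and a smaller $\ell_1$ norm.
\end{proof}

\section{Tight Frames for All Erasure Ratios}

We multiply successive groups of Gaussian rows by rapidly decreasing weights and mix them by a rotation. Any $|T|$ mixed rows then detect roughly the first $|T|$ Gaussian rows. To make the frame tight, we add a matrix with one nonzero entry per column. It maps $\cC_s$ to nearly sparse vectors, and so uses up few of the surviving rows.

\subsection{A rotation with well-conditioned submatrices}

The following lemma is a version for orthogonal matrices of Wang's theorem on erasure robust frames \cite{W}.

\begin{lem}\label{lem:rot}
For $0<\kappa<1$ there is $0<\eta<1$ such that, for every $m$, some orthogonal $m\times m$ matrix $U$ satisfies $\|(Uz)_T\|\ge\eta\|z\|$ whenever $z$ is supported in a set $J$ and $|T|\ge|J|+\kappa m$.
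\end{lem}

\begin{proof}
Let $U$ be uniformly distributed. For a unit vector $z$, the vector $Uz$ has the law of $g/\|g\|$, which is independent of $\|g\|$. Since $\PP\{\|g\|^2\le2m\}\ge1/2$,
\[
\PP\{\|(Uz)_T\|\le2\eta\}\le2\,\PP\{\|g_T\|^2\le8\eta^2m\}\le2e^{4m}\,\E e^{-\|g_T\|^2/(2\eta^2)}\le2e^{4m}\eta^{|T|}.
\]
Sum over the at most $4^m$ admissible pairs $(J,T)$, and over an $\eta$-net of the unit sphere of $\R^J$. The sum is at most $2(12e^4\eta^\kappa)^m$, which is less than $1$ for small $\eta$. Passing from the nets to the spheres loses at most $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frame}}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Put $L:=\lceil3/\epsilon\rceil$, and define
\[
r_j:=\Big\lfloor\frac{jm}L\Big\rfloor\quad(0\le j\le L),\qquad s_j:=\Big\lfloor\frac{(j-\frac12)m}{2eL\ln(n/m)}\Big\rfloor\quad(1\le j<L).
\]
If \eqref{frame:cond} holds and $j+1:=\lfloor L|T|/m\rfloor$, then $2\le j<L$ and $s\le s_j$. So it suffices to prove the estimate when $1\le j<L$, $|T|\ge(j+1)m/L$ and $h\in\cC_{s_j}$.

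\emph{The Gaussian rows.} By our assumptions, $s_j\to\infty$, $s_j=o(m)$, and
\[
\frac{s_j\ln(n/s_j)}{r_j}\to a_j:=\frac{j-\frac12}{2ej}<\frac1{2e}.
\]
By \eqref{rate}, $I_0(\theta)=\frac12(\theta-1-\ln\theta)$ for $\theta\le1$. Hence $\alpha_0=\frac1{2e}$ and $I_0(2a_j)>a_j$. As a supremum of continuous functions, $I_\beta(\theta)$ is lower semicontinuous in $\beta$. So there is $\beta_0\in(0,1)$, depending only on $L$, such that $a_j<\alpha_{\beta_0}$ for all $j$.

Take an $m\times n$ Gaussian matrix. Apply \eqref{cone} with erasure ratio $\beta_0$ to its first $r_j$ rows, and apply Lemma~\ref{lem:op} with $K=1$ and \eqref{opnorm} to the whole matrix. For large $m$ we obtain a realization $B$ with $\|B\|\le2\sqrt n$ and
\begin{equation}\label{B}
\|Bh\|\le9\sqrt m\,\|h\|,\qquad\|B_{[r_j]\setminus Q}\,h\|\ge c_1\sqrt m\,\|h\|
\end{equation}
for all $1\le j<L$, $h\in\cC_{s_j}$ and $|Q|\le\beta_0r_j$. Here $c_1>0$ depends only on $L$.

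\emph{The construction.} Take $U$ and $\eta$ from Lemma~\ref{lem:rot} with $\kappa:=\beta_0/(2L)$. Choose $\delta>0$ with $20\delta/c_1+5\delta\le\eta/2$. Let $D$ be the diagonal matrix with $D_{ii}=\delta^j$ for $r_{j-1}<i\le r_j$. Partition $[n]$ into $m$ sets of size at least $\lfloor n/m\rfloor$, and let the rows of $\Pi\in\R^{m\times n}$ be their indicator vectors, scaled to norm $1$. Define
\[
V:=\Pi+n^{-1/2}DB,\qquad A:=\sqrt n\,U(VV^\tp)^{-1/2}V.
\]
Since $\Pi\Pi^\tp=I_m$ and $\|V-\Pi\|\le2\delta$, we have $\|VV^\tp-I_m\|\le5\delta\le1/2$. So $A$ is well defined, $AA^\tp=nI_m$, and $\|(VV^\tp)^{-1/2}-I_m\|\le5\delta$.

\emph{The estimate.} Let $h\in\cC_{s_j}$ be a unit vector, and write
\[
z:=\sqrt{n/m}\,Vh=w+m^{-1/2}DBh,\qquad w:=\sqrt{n/m}\,\Pi h.
\]
Then $\|w\|_1\le\sqrt2\,\|h\|_1\le3\sqrt{s_j}$. Let $Q$ index $\lfloor\kappa m\rfloor$ entries of $w$ of largest modulus. Then $|Q|\le\beta_0r_j$, and $\|w_{Q^c}\|\le3\sqrt{s_j/(\kappa m)}=o(1)$ uniformly in $h$. With $J:=[r_j]\cup Q$, \eqref{B} gives
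\[
\|z\|\ge\|z_{[r_j]\setminus Q}\|\ge c_1\delta^j-o(1),\qquad\|z_{J^c}\|\le9\delta^{j+1}+o(1).
\]
Hence $\|z_{J^c}\|\le10\delta\|z\|/c_1$ for large $m$. Moreover $|T|-|J|\ge m/L-\kappa m\ge\kappa m$. By Lemma~\ref{lem:rot},
\begin{align*}
\tfrac1{\sqrt m}\|A_Th\|&=\big\|\big(U(VV^\tp)^{-1/2}z\big)_T\big\|\ge\eta\|z_J\|-\|z_{J^c}\|-5\delta\|z\|\\
&\ge(\eta-20\delta/c_1-5\delta)\|z\|\ge\tfrac14\eta c_1\delta^L.
\end{align*}
The last quantity depends only on $\epsilon$, and we take it as $c_\epsilon$.
\end{proof}

\section{Proofs of Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(i) If $\alpha<\alpha_\beta$, use \eqref{cone}. If $\alpha>\alpha_\beta$, then $\theta_\beta(\alpha)<2\alpha$. So Theorem~\ref{thm:exact}(iii) gives $A_Tu=A_Tx$ with $\|u\|_1<\|x\|_1$.

(ii) Let $S$ be the support of the given vector $x$, and let $\cU$ be the set of unit vectors $h$ with $\langle\sgn x,h\rangle+\|h_{S^c}\|_1\le0$. Recovery holds if and only if $\ell(Ah)>0$ on $\cU$. By \cite[Proposition~3.10]{CRPW},
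\[
\E\max_{h\in\cU}\langle g',h\rangle\le\sqrt{2s\ln(n/s)+5s/4}=(\sqrt{2\alpha}+o(1))\sqrt m.
\]
Also $\ell(g)/\sqrt m\to\sqrt{\theta_\beta}$ in probability. If $2\alpha<\theta_\beta$, then \eqref{conc} and Lemma~\ref{lem:gordon} with $y=0$ give recovery with high probability.

If $2\alpha>\theta_\beta$, put $x_0:=\sgn(x)/\sqrt s$. Then $\ell(Ax_0)^2/m\to\theta_\beta$ in probability. As in the proof of Theorem~\ref{thm:exact}(iii), Lemma~\ref{lem:quot} gives with high probability a set $T$ and a vector $u$ supported in $S^c$, with $A_Tu=A_Tx_0$ and $\|u\|_1<\sqrt s$. After normalization, $u-x_0$ lies in $\cU$, so recovery fails.

(iii) We found $\alpha_0$ in Section~5. Let $\beta>0$, and let $\nu$ be the mixture $p\,\cN(0,1/e)+\beta\,\cN(0,1)$. The relative entropy of $\cN(0,1/e)$ with respect to $\gamma$ is $\frac1{2e}$. By strict convexity, the relative entropy $H(\nu)$ of $\nu$ is less than $\frac p{2e}$. By Jensen's inequality,
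\[
-\ln\E e^{-\lambda\min(\xi^2,t)}\le H(\nu)+\lambda\int\min(y^2,t)\,d\nu\le H(\nu)+\lambda(p/e+\beta t).
\]
Thus $I_\beta(p/e)<\frac p{2e}$, which means $\alpha_\beta<\frac p{2e}$.

As $p\to0$, expanding the Gaussian density at $0$ gives
\[
t_\beta=\tfrac\pi2p^2(1+O(p^2)),\qquad\theta_\beta=\tfrac\pi6p^3(1+O(p^2)).
\]
Put $t:=t_\beta$ and $Y:=(t-\xi^2)_+$. Then $0\le Y\le t$, $\E Y=pt-\theta_\beta$ and $\E Y^2\le pt^2$. For $0\le\lambda\le1/t$,
\[
I_\beta(\theta)\ge\lambda(pt-\theta)-\ln\E e^{\lambda Y}\ge\lambda(\theta_\beta-\theta)-\lambda^2pt^2.
\]
For $0<\theta<\theta_\beta$, the choice $\lambda=(\theta_\beta-\theta)/(2pt^2)$ is allowed because $\theta_\beta\le pt$. It gives
\[
\theta_\beta-2t_\beta\sqrt{p\alpha}\le\theta_\beta(\alpha)<\theta_\beta.
\]
For $p\le1/2$ we have $pt_\beta=O(\theta_\beta)$, so $\theta_\beta(\alpha)\ge(1-C\sqrt{\alpha/p})\theta_\beta$. Finally, $2\alpha_\beta=\theta_\beta(\alpha_\beta)<\theta_\beta=O(p^3)$. Taking $\alpha=\alpha_\beta$ therefore gives $2\alpha_\beta=\theta_\beta(1+O(p))$.
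\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decoder}]
Take $T,x,u$ from Theorem~\ref{thm:exact}(iii), with a small parameter $\epsilon'$. Since $\sigma_s(x)=0$, we have $\Delta_T(A_Tu)=\Delta_T(A_Tx)=x$. The supports of $x$ and $u$ are disjoint, so
\[
1\le\|u-x\|\le K\|u\|_1/\sqrt s\le K\Big(\sqrt{\theta_\beta(\alpha)/(2\alpha)}+\epsilon'\Big).
\]
The claim follows by choosing $\epsilon'$ small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} G.~Aishwarya and L.~Rotem, New Brunn--Minkowski and functional inequalities via convexity of entropy, arXiv:2311.05446.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo and A.~S.~Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012), 805--849.

\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, \emph{J. Funct. Anal.} 214 (2004), 410--427.

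\bibitem{DLBB} M.~A.~Davenport, J.~N.~Laska, P.~T.~Boufounos and R.~G.~Baraniuk, A simple proof that random matrices are democratic, arXiv:0911.0736.

\bibitem{DMS} S.~Dirksen, S.~Mendelson and A.~Stollenwerk, Sharp estimates on random hyperplane tessellations, arXiv:2201.05204.

\bibitem{DJPY} Z.~Dong, T.~Jiang, T.~Pham and J.~Yao, Extreme principal minors of Wishart and deformed GOE matrices, arXiv:2608.13154.

\bibitem{DT} D.~L.~Donoho and J.~Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009), 1--53.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{Fr} A.~M.~Frieze, On the independence number of random graphs, \emph{Discrete Math.} 81 (1990), 171--175.

\bibitem{Gl} E.~D.~Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, \emph{Math. USSR-Sb.} 64 (1989), 85--96.

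\bibitem{Go} Y.~Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} 50 (1985), 265--289.

\bibitem{HX} B.~Han and Z.~Xu, Robustness properties of dimensionality reduction with Gaussian random matrices, arXiv:1501.01695.

\bibitem{Lu} R.~Lu, On the strong restricted isometry property of Bernoulli random matrices, arXiv:1702.01096.

\bibitem{VX} V.~Voroninski and Z.~Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, arXiv:1404.3811.

\bibitem{W} Y.~Wang, Random matrices and erasure robust frames, arXiv:1403.5969.

\bibitem{Wo} P.~Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, \emph{Found. Comput. Math.} 10 (2010), 1--13.

\end{thebibliography}

\end{document}
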